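\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\PPT}{\operatorname{PPT}'}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks
\begin{document}

\title{An exact criterion for selective monotonicity\\ of Rains relative entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every quantum divergence gives rise to a Rains relative entropy. Eisert and Wilde proved that this quantity is a selective entanglement monotone if the divergence obeys data processing and a direct-sum inequality. In this work, we turn their sufficient condition into an exact criterion. We treat all finite-dimensional divergences that obey data processing, scale in the usual way, and ignore blocks on which the first argument vanishes. For each of them, and for exponential averages as well as the expectation, monotonicity under selective PPT operations is equivalent to a direct-sum inequality of matching order. For additive divergences, monotonicity in expectation is decided on a single classical bit, and when it holds we find the strongest exponential average to which it extends. The main tool is an encoding of a pair of states in one bipartite state whose Rains relative entropies approximate all these divergences of the pair at once. As an application, we prove that the Rains relative entropy is the smallest upper bound on distillable entanglement obtainable by minimizing any such divergence over sets that contain the separable states and are closed under PPT channels.
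\end{abstract}

\section{Introduction}

Protocols that manipulate entanglement involve measurements, and so they produce ensembles of states. A fortunate outcome may be more entangled than the input. What one asks of an entanglement measure is that it should not grow on average, in which case it is called a \emph{selective entanglement monotone}. Since the work of Vedral and Plenio \cite{VP}, a standard way to build such measures has been to minimize a divergence over a set of reference operators. The \emph{Rains relative entropy} \cite{Rains,ADVW} is a prominent example, as it is a convex program and bounds the distillable entanglement from above.

Eisert and Wilde \cite[Theorem~6]{EW} proved that a Rains relative entropy is monotone under selective operations that completely preserve the \emph{positivity of the partial transpose (PPT)}, provided that its divergence obeys data processing and a direct-sum inequality. The same hypothesis underlies the recent multipartite version \cite[Theorem~11]{Flood}. For $\alpha$-$z$ R\'enyi divergences minimized over normalized free states, selective monotonicity is also known with an exponential average in place of the expectation \cite{RTT}. These are sufficient conditions. Their necessity is not evident, because a Rains relative entropy probes its divergence only near optimal reference operators. For the same reason, it is not evident whether another divergence could give a smaller bound on distillable entanglement.

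In this work, we settle both questions for all divergences with the three elementary properties in Definition~\ref{def:div}. No continuity or convexity is assumed. We prove that the direct-sum inequality is necessary as well as sufficient, and we give the corresponding equivalence for exponential averages (Theorem~\ref{thm:main}). If the divergence is additive, the direct-sum hypothesis can be replaced by a comparison with the relative entropy on one classical bit. In that case, a single number determines the strongest valid exponential average (Theorem~\ref{thm:add}). Necessity comes from an encoding (Lemma~\ref{lem:enc}), which shows that a divergence can be recovered from its Rains relative entropy, also on noncommuting pairs.

As an application, we make precise in which sense the Rains relative entropy is smallest. We allow any such divergence and any reference sets that contain the separable states and are closed under PPT channels. Among the resulting measures, it is the smallest that bounds distillable entanglement, and the smallest that is normalized, subadditive, and selectively monotone (Theorems~\ref{thm:min} and~\ref{thm:dist}). Better distillation bounds of other kinds are known, through regularization \cite{WDnon} and through the recent converses of Lami \cite{Lami}. We do not lower those bounds. Our result shows that any improvement on the Rains bound has to leave this class.

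\section{Preliminaries}

Here we fix notation, specify the divergences to be considered, and define selective monotonicity of a given order.

\subsection{Divergences and averages}

All Hilbert spaces are finite dimensional, all outcome sets are finite, and logarithms are to base two. Nonnegative vectors are identified with diagonal operators. A pair $(\omega,\tau)$ is \emph{admissible} if $\omega$ is a state, $\tau\geq0$, and $\operatorname{supp}\omega\subseteq\operatorname{supp}\tau$.

\begin{definition}[Divergence]\label{def:div}
A divergence is a real function $\bD$ on admissible pairs such that
\begin{itemize}
\item[(D1)] $\bD(\omega\Vert\tau)\geq\bD(\mathcal N(\omega)\Vert\mathcal N(\tau))$ for every quantum channel $\mathcal N$;
\item[(D2)] $\bD(\omega\Vert c\tau)=\bD(\omega\Vert\tau)-\log c$ for $c>0$, and $\bD(1\Vert1)=0$;
\item[(D3)] $\bD(\omega\oplus0\Vert\tau\oplus\tau')=\bD(\omega\Vert\tau)$ for every $\tau'\geq0$.
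\end{itemize}
It is \emph{additive} if $\bD(\omega\otimes\omega'\Vert\tau\otimes\tau')=\bD(\omega\Vert\tau)+\bD(\omega'\Vert\tau')$.
\end{definition}

Additive examples are the quantum relative entropy $D(\omega\Vert\tau)=\Tr[\omega(\log\omega-\log\tau)]$, the Petz and geometric R\'enyi relative entropies for $\alpha\in(0,2]$, and the sandwiched R\'enyi relative entropy
\[
\widetilde D_\alpha(\omega\Vert\tau)=\frac1{\alpha-1}\log\Tr\Big[\big(\tau^{\frac{1-\alpha}{2\alpha}}\omega\tau^{\frac{1-\alpha}{2\alpha}}\big)^\alpha\Big],\qquad\alpha\in[1/2,\infty],
\]
with limits understood at $\alpha=1,\infty$. A nonadditive example is the measured divergence $D^M_\alpha$, the supremum of the classical R\'enyi divergence $D_\alpha$ over measurements. We use the known limit \cite{HP,MO,HT}
\begin{equation}\label{eq:reg}
\lim_{n\to\infty}\frac1nD^M_\alpha(\omega^{\otimes n}\Vert\tau^{\otimes n})=\widetilde D_\alpha(\omega\Vert\tau),\qquad\alpha\in[1/2,\infty].
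\end{equation}

Definition~\ref{def:div} has two consequences that we need throughout. First,
\begin{equation}\label{eq:dom}
\tau\leq c\tau'\quad\Longrightarrow\quad\bD(\omega\Vert\tau')\leq\bD(\omega\Vert\tau)+\log c.
\end{equation}
To see this, apply the channel that adds the two diagonal blocks to the pair $(\omega\oplus0,\tau\oplus(c\tau'-\tau))$. Second, (D1) extends to every completely positive, trace non-increasing $\mathcal N$ with $\Tr\mathcal N(\omega)=1$. Indeed, one completes $\mathcal N$ to a channel with an orthogonal failure flag and removes the flag by (D3).

Given a distribution $p$, the \emph{average of order $\theta$} of real numbers $z_x$ is
\[
\langle z_x\rangle_\theta:=\frac1\theta\log\sum_{x:p_x>0}p_x2^{\theta z_x}.
\]
Order $0$ means the expectation, and order $\infty$ the maximum over the support of $p$. The average is nondecreasing in $\theta$ and in each $z_x$, and it commutes with adding a constant. Whenever $\alpha$ and $\theta$ occur together, they are related by
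\[
\theta=1-1/\alpha,\qquad\alpha\in(0,\infty],\quad\theta\in(-\infty,1].
\]
The following is a form of Sibson's identity \cite{Sibson}.

\begin{lemma}[Variational formula]\label{lem:var}
With $q$ ranging over strictly positive distributions on the support of $p$,
\[
\sup_q\,\langle z_x+\log q_x\rangle_\theta=\langle z_x+\log p_x\rangle_{\alpha-1}.
\]
\end{lemma}

\begin{proof}
For $\alpha<\infty$, let $s$ be the distribution proportional to $p_x^\alpha2^{(\alpha-1)z_x}$. Substitution gives
\[
\langle z_x+\log q_x\rangle_\theta=\langle z_x+\log p_x\rangle_{\alpha-1}-D_{1/\alpha}(s\Vert q),
\]
so $q=s$ is optimal. For $\alpha=\infty$, both sides of the claim equal $\log\max_xp_x2^{z_x}$.
\end{proof}

\subsection{Rains relative entropies}

Let $\Gamma$ denote the partial transpose on Bob's system, and let $\Phi_d$ be the maximally entangled state of Schmidt rank $d$. The $\bD$-Rains relative entropy is
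\begin{equation}\label{eq:rains}
\bR(\rho):=\inf_{\sigma\in\PPT}\bD(\rho\Vert\sigma),\qquad\PPT:=\{\sigma\geq0:\Vert\sigma^\Gamma\Vert_1\leq1\}.
\end{equation}
By scaling, this equals the infimum of $\bD(\rho\Vert\sigma)+\log\Vert\sigma^\Gamma\Vert_1$ over states $\sigma$ \cite[Lemma~3]{EW}. All infima run over admissible pairs. This does not alter the usual R\'enyi quantities, since mixing a little of the maximally mixed state into $\sigma$ costs arbitrarily little.

We write $R$, $\widetilde R_\alpha$, and $R^M_\alpha$ for the quantities obtained from $D$, $\widetilde D_\alpha$, and $D^M_\alpha$. Every $\sigma\in\PPT$ satisfies $\Tr[\Phi_d\sigma]\leq1/d$ \cite{Rains}, and hence $\bR(\Phi_d)\geq\log d$.

\subsection{Selective PPT operations}

A \emph{selective PPT operation} is a family $\{\cP_x\}_x$ of completely positive maps with trace-preserving sum, such that each $\Gamma\circ\cP_x\circ\Gamma$ is completely positive. With one outcome it is a \emph{PPT channel}. Local operations and classical communication (LOCC) are included. Contractivity of the trace norm under the channel $\bigoplus_x\Gamma\circ\cP_x\circ\Gamma$ gives the known inequality \cite{Plenio}
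\begin{equation}\label{eq:neg}
\sum_x\Vert\cP_x(\sigma)^\Gamma\Vert_1\leq\Vert\sigma^\Gamma\Vert_1.
\end{equation}
In particular, $\bR$ is monotone under PPT channels and invariant under local isometries.

\begin{definition}[Order of a selective monotone]
A function $E$ on bipartite states is a selective PPT monotone of order $\theta$ if
\begin{equation}\label{eq:sel}
E(\rho)\geq\langle E(\rho_x)\rangle_\theta
\end{equation}
for every state $\rho$ and selective PPT operation, where $p_x=\Tr\cP_x(\rho)$ and $\rho_x=\cP_x(\rho)/p_x$.
\end{definition}

Order zero is the notion of ref.~\cite{EW}, and it is meant when no order is named. A positive order is stronger. By Markov's inequality, it implies that a gain of at least $t$ has probability at most $2^{-\theta t}$.

\section{Selective PPT monotonicity}

We now prove the main results. We begin with the encoding, then derive the criterion, and finally simplify it for additive divergences.

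\subsection{Recovering a divergence from entanglement}

\begin{lemma}[Encoding]\label{lem:enc}
Let $\tau$ be positive definite with $\Tr\tau\leq1$, and let $\eps>0$. There are a channel $\cE$ into a bipartite system $AB$, a completely positive, trace non-increasing map $\cF$ with $\cF\circ\cE=\operatorname{id}$, and a separable state $\sigma_\tau$ such that
\begin{align}
\cE(\tau)&\leq2^\eps\sigma_\tau,\label{eq:enc1}\\
\cF^{\otimes n}(\sigma)&\leq2^{n\eps}\tau^{\otimes n}&&\text{for all }n\text{ and all }\sigma\in\PPT(A^n{:}B^n),\label{eq:enc2}\\
I(B\rangle A)_{\cE(\omega)}&\geq D(\omega\Vert\tau)-\eps&&\text{for all states }\omega.\label{eq:enc3}
\end{align}
Here $I(B\rangle A)=H(A)-H(AB)$ is the coherent information.
\end{lemma}

The proof is in Appendix~\ref{app:enc}. We attach a heat bath with exponentially growing degeneracies, as in ref.~\cite{HO}, so that $\tau$ is nearly the marginal of every microcanonical state. We then randomize each energy shell and store the key in the phase of a maximally entangled state. This step borrows from the hiding of quantum data \cite{DHT} and from the key-correlated states of ref.~\cite{CF}. A related correspondence, between R\'enyi measures of coherence and of entanglement, is given in ref.~\cite{ZHC}.

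Put $\rho=\cE(\omega)$. Data processing under $\cE$ and $\cF^{\otimes n}$, together with \eqref{eq:dom}, gives for every divergence
\begin{align}
\bD(\rho\Vert\sigma_\tau)&\leq\bD(\omega\Vert\tau)+\eps,\label{eq:up}\\
\bR(\rho^{\otimes n})&\geq\bD(\omega^{\otimes n}\Vert\tau^{\otimes n})-n\eps.\label{eq:low}
\end{align}
Thus $|\bR(\rho)-\bD(\omega\Vert\tau)|\leq\eps$, with a state $\rho$ that does not depend on $\bD$. Every admissible pair is covered after rescaling $\tau$ and restricting to its support. We conclude the following.

\begin{corollary}[Comparison]\label{cor:comp}
Two divergences satisfy $\bD_1\leq\bD_2$ on all admissible pairs if and only if $\bR_1\leq\bR_2$ on all bipartite states. In particular, $\bR$ determines $\bD$.
\end{corollary}

\subsection{General divergences}

\begin{theorem}[Criterion for selective monotonicity]\label{thm:main}
Let $\bD$ be a divergence, $\alpha\in(0,\infty]$, and $\theta=1-1/\alpha$. The following are equivalent.
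\begin{itemize}
\item[(i)] $\bR$ is a selective PPT monotone of order $\theta$.
\item[(ii)] $\bR(\sum_xp_x|x\rangle\!\langle x|\otimes\rho_x)\geq\langle\bR(\rho_x)\rangle_\theta$ for every ensemble, the flag $x$ being held by Alice.
\item[(iii)] For every admissible pair $\kappa=\bigoplus_xp_x\kappa_x$, $\lambda=\bigoplus_x\lambda_x$, where the $\kappa_x$ are states,
\begin{equation}\label{eq:ds}
\bD(\kappa\Vert\lambda)\geq\big\langle\bD(\kappa_x\Vert\lambda_x)+\log p_x\big\rangle_{\alpha-1}.
\end{equation}
\end{itemize}
No divergence gives a selective monotone of order greater than one.
\end{theorem}

For $\alpha=1$, replacing $\lambda_x$ by $q_x\lambda_x$ turns the right side of \eqref{eq:ds} into $D(p\Vert q)+\sum_xp_x\bD(\kappa_x\Vert\lambda_x)$. The implication (iii)$\Rightarrow$(i) at this order is the theorem of ref.~\cite{EW}, and our proof of that direction follows theirs. The reduction to flags in (ii) is also familiar at order zero \cite{LYT}. The new step is (ii)$\Rightarrow$(iii).

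\begin{proof}
Write $z_x=\bD(\kappa_x\Vert\lambda_x)$. By Lemma~\ref{lem:var}, inequality \eqref{eq:ds} is equivalent to
\begin{equation}\label{eq:dsq}
\bD(\kappa\Vert\lambda)\geq\langle z_x+\log q_x\rangle_\theta
\end{equation}
for all strictly positive distributions $q$ on the support of $p$.

Assume (iii), and let $\sigma\in\PPT$ be admissible for $\rho$. Take $\kappa_x=\rho_x$, $\lambda_x=\cP_x(\sigma)$, and $w_x=\Vert\lambda_x^\Gamma\Vert_1$. If $p_x>0$, then $w_x>0$ and $\lambda_x/w_x\in\PPT$, so that $z_x+\log w_x\geq\bR(\rho_x)$. By \eqref{eq:neg}, we can choose $q$ with $q_x\geq w_x$ on the support of $p$. Then
\[
\bD(\rho\Vert\sigma)\geq\bD(\kappa\Vert\lambda)\geq\langle z_x+\log q_x\rangle_\theta\geq\langle\bR(\rho_x)\rangle_\theta.
\]
The infimum over $\sigma$ gives (i). Reading a flag is a local operation, so (i) implies (ii).

Now assume (ii), and fix $\kappa$, $\lambda$, and $q$. By (D3), we may suppose that every $p_x>0$ and every $\lambda_x$ is positive definite. Rescaling $\lambda$ shifts both sides of \eqref{eq:dsq} equally, so we may also suppose that each $\tau_x:=\lambda_x/q_x$ has trace at most one. Apply Lemma~\ref{lem:enc} to each $\tau_x$, obtaining $\cE_x$, $\cF_x$, and a separable state $\sigma_x$. Embed the outputs in a common system by local isometries, and define
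\begin{equation}\label{eq:flag}
\rho_x=\cE_x(\kappa_x),\qquad\rho=\sum_xp_x|x\rangle\!\langle x|\otimes\rho_x,\qquad\sigma=\sum_xq_x|x\rangle\!\langle x|\otimes\sigma_x.
\end{equation}
The channel that applies $\cE_x$ to block $x$ maps $\kappa$ to $\rho$. By \eqref{eq:enc1}, it maps $\lambda$ to an operator bounded by $2^\eps\sigma$. Therefore
\[
\bD(\kappa\Vert\lambda)+\eps\geq\bD(\rho\Vert\sigma)\geq\bR(\rho)\geq\langle\bR(\rho_x)\rangle_\theta\geq\langle z_x+\log q_x\rangle_\theta-\eps.
\]
The first inequality uses (D1) and \eqref{eq:dom}. The second holds because $\sigma$ is separable, the third is (ii), and the last is \eqref{eq:low} with $n=1$. Letting $\eps\to0$ proves \eqref{eq:dsq}, and hence (iii).

This derivation of \eqref{eq:dsq} from (ii) is valid for every real $\theta$. For $\theta>0$, take one-dimensional blocks with $p=(\frac12,\frac12)$ and $\lambda=(1,M)$, and let $q\to(1,0)$. This gives
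\begin{equation}\label{eq:bit}
\bD\big((\tfrac12,\tfrac12)\Vert(1,M)\big)\geq-1/\theta\qquad\text{for all }M>0.
\end{equation}
At $M=1$ the left side is $-1$, by (D1) and (D2). Hence $\theta\leq1$.
\end{proof}

\begin{remark}[Other reference sets]\label{rem:sets}
The proof of (ii)$\Rightarrow$(iii) applies to every function $E$ with
\begin{equation}\label{eq:sand}
\bR(\rho)\leq E(\rho)\leq\inf_{\sigma\text{ separable state}}\bD(\rho\Vert\sigma).
\end{equation}
So \eqref{eq:ds} is also necessary for selective LOCC monotonicity of the divergence from the separable states, the setting of ref.~\cite{VP}, or from the PPT states.
\end{remark}

\begin{remark}[Role of (D3)]
The implication (iii)$\Rightarrow$(i) uses only data processing and scaling. The converse fails without (D3): the function $-\log\Tr\tau$ violates \eqref{eq:ds} for $\alpha=1$, yet it gives $\bR=0$. Appendix~\ref{app:weak} proves a weaker converse that needs no such assumption.
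\end{remark}

\begin{corollary}[R\'enyi relative entropies]\label{cor:renyi}
Consider the sandwiched ($\alpha\geq1/2$), Petz or geometric ($0<\alpha\leq2$), or measured ($\alpha>0$) R\'enyi relative entropy. Its Rains relative entropy is a selective PPT monotone of order $1-1/\alpha$ and of no higher order. For $\alpha<1$, it can increase in expectation under a local measurement.
\end{corollary}

\begin{proof}
The first three families satisfy \eqref{eq:ds} with equality, by evaluation on block-diagonal operators. For the measured family, \eqref{eq:ds} follows by reading $x$ and then measuring within the block. Condition (ii) at an order belonging to $\alpha'>\alpha$ would give, through \eqref{eq:ds} with one-dimensional blocks, the false classical inequality $D_\alpha\geq D_{\alpha'}$.
\end{proof}

The positive statement for the sandwiched and Petz families is the counterpart, for the set $\PPT$, of the result in ref.~\cite{RTT}. The flags property \cite[Corollary~8]{EW} has an exact criterion too, proven in Appendix~\ref{app:flags}.

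\begin{corollary}[Criterion for the flags property]\label{cor:flags}
For a divergence $\bD$, the identity $\bR(\sum_xp_x|x\rangle\!\langle x|\otimes\rho_x)=\sum_xp_x\bR(\rho_x)$ holds for all ensembles if and only if \eqref{eq:ds} always holds with equality for $\alpha=1$.
\end{corollary}

\subsection{Additive divergences}

Condition \eqref{eq:ds} involves quantum states of every dimension. For additive divergences and nonnegative orders, it is decided by a classical bit. Define
\[
\gamma:=\sup_{M>0}\big[-\bD\big((\tfrac12,\tfrac12)\Vert(1,M)\big)\big]\in[1,\infty].
\]
Additive classical divergences are known to be mixtures of R\'enyi divergences \cite{MPST}, and ref.~\cite{Haa} gives more general barycentric decompositions. The proof of the next lemma, in Appendix~\ref{app:add}, is direct and uses neither result.

\begin{lemma}[Direct sums from additivity]\label{lem:add}
Let $\bD$ be an additive divergence. Let $\kappa,\lambda$ be as in Theorem~\ref{thm:main}, with $z_x=\bD(\kappa_x\Vert\lambda_x)$.
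\begin{itemize}
\item[(a)] If $\bD\geq D$ on admissible pairs of binary distributions, then $\bD(\kappa\Vert\lambda)\geq\sum_xp_xz_x-H(p)$.
\item[(b)] If $\gamma<\infty$, then $\bD(\kappa\Vert\lambda)\geq\sum_xr_xz_x-H(r)-\gamma D(r\Vert p)$ for every distribution $r$ on the support of $p$.
\end{itemize}
\end{lemma}

\begin{theorem}[One-bit criterion and optimal order]\label{thm:add}
For an additive divergence $\bD$, the following are equivalent.
\begin{itemize}
\item[(i)] $\bR$ is a selective PPT monotone.
\item[(ii)] $\bD\geq D$ on admissible pairs of binary probability distributions.
\item[(iii)] $\bD\geq D$ on all admissible pairs.
\end{itemize}
When they hold, $\bR$ is a selective PPT monotone of order $\theta$ if and only if $\theta\leq1/\gamma$, where $1/\infty=0$.
\end{theorem}

\begin{proof}
Assume (i). Theorem~\ref{thm:main}, with one-dimensional blocks, gives $\bD\geq D$ on classical pairs. Data processing then gives $\bD\geq D^M_1$, and additivity together with \eqref{eq:reg} gives (iii). Clearly (iii) implies (ii). By Lemma~\ref{lem:add}(a), (ii) implies \eqref{eq:ds} for $\alpha=1$, and hence (i).

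If a positive order $\theta$ is valid, then $\gamma\leq1/\theta$ by \eqref{eq:bit}. Conversely, let $\gamma<\infty$. Since $-H(r)\geq\sum_xr_x\log q_x$ for every distribution $q$, Lemma~\ref{lem:add}(b) gives
\[
\bD(\kappa\Vert\lambda)\geq\max_r\Big[\sum_xr_x(z_x+\log q_x)-\gamma D(r\Vert p)\Big]=\langle z_x+\log q_x\rangle_{1/\gamma}.
\]
The equality is the Gibbs variational formula. This is \eqref{eq:dsq} at order $1/\gamma$, so Theorem~\ref{thm:main} applies. Lower orders follow by monotonicity of the averages.
\end{proof}

For example, $\bD=\frac12(\widetilde D_2+\widetilde D_\infty)$ has $\gamma=3/2$, so its optimal order is $2/3$.

\begin{remark}[Additivity is needed]
The divergence $\bD=\max\{D,\widetilde D_\infty-1\}$ dominates $D$. Take $p=(\frac12,\frac12)$, $\kappa_1=1$, $\lambda_1=\frac18$, $\kappa_2=(\frac12,\frac12)$, and $\lambda_2=(\frac1{16},\frac7{16})$. For $\alpha=1$, the right side of \eqref{eq:ds} is $\frac32$, whereas the left side is $\frac32+\frac14\log\frac47$. By Theorem~\ref{thm:main}, this $\bR$ is not a selective monotone.
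\end{remark}

\section{The smallest selective monotones}

We now allow the reference set to vary as well as the divergence.

\begin{definition}[PPT distance measure]\label{def:dist}
For each bipartite system, let $\mathcal C$ be a set of positive semi-definite operators containing the separable states. Suppose that PPT channels map these sets into one another. For a divergence $\bD$, we call $E(\rho)=\inf_{\sigma\in\mathcal C}\bD(\rho\Vert\sigma)$ a PPT distance measure if it has the normalization $E(\Phi_d)\geq\log d$ for all $d$.
\end{definition}

Every $\bR$ is such a measure. The sets $\mathcal C$ need not be convex or closed under tensor products.

\begin{lemma}[Optimality of the Rains set]\label{lem:set}
Every PPT distance measure satisfies \eqref{eq:sand}.
\end{lemma}

\begin{proof}
The upper bound is immediate. Let $\sigma\in\mathcal C$, and let $T\geq0$ satisfy $\Vert T^\Gamma\Vert_\infty\leq1$. For an integer $d\geq\max\{2,\Vert T\Vert_\infty\}$, the map
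\[
\mathcal N(X)=\Tr[XT/d]\,\Phi_d+\Tr[X(I-T/d)]\,\frac{I-\Phi_d}{d^2-1}
\]
is a PPT channel \cite[Theorem~3.1]{Rains}. If $\Tr[T\sigma]>1$, then (D2) and (D3) give
\[
E(\Phi_d)\leq\bD(\Phi_d\Vert\mathcal N(\sigma))=\log d-\log\Tr[T\sigma]<\log d,
\]
contrary to the normalization. By the semi-definite programming duality of ref.~\cite{WDsdp},
\[
\min_{\sigma'\geq\sigma}\Vert\sigma'^\Gamma\Vert_1=\max\{\Tr[T\sigma]:T\geq0,\ \Vert T^\Gamma\Vert_\infty\leq1\}\leq1.
\]
Thus $\sigma\leq\sigma'$ for some $\sigma'\in\PPT$, and \eqref{eq:dom} gives $\bD(\rho\Vert\sigma)\geq\bR(\rho)$.
\end{proof}

The measured and sandwiched R\'enyi divergences are known to be the smallest and the smallest additive quantum extensions of the classical ones, the latter for $\alpha\geq1/2$ (see ref.~\cite{GT}). The next theorem assumes neither classical values nor additivity of $\bD$. Its hypotheses concern the entanglement measure.

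\begin{theorem}[Minimality]\label{thm:min}
Let $E$ be a PPT distance measure that obeys \eqref{eq:sel} at order $\theta=1-1/\alpha$ for selective LOCC operations.
\begin{itemize}
\item[(a)] Then $E\geq R^M_\alpha$.
\item[(b)] If moreover $\alpha\geq1/2$ and $E(\rho^{\otimes n})\leq nE(\rho)$ for all $\rho$ and $n$, then $E\geq\widetilde R_\alpha$. In particular, $E\geq R$ for $\alpha=1$.
\end{itemize}
In each case, the lower bound itself satisfies the hypotheses.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:set} and Remark~\ref{rem:sets}, the divergence defining $E$ obeys \eqref{eq:ds}. One-dimensional blocks give $\bD\geq D_\alpha$ on classical pairs, so $\bD\geq D^M_\alpha$ by data processing. Hence $E\geq\bR\geq R^M_\alpha$.

For (b), let $\rho=\cE(\omega)$ be as in Lemma~\ref{lem:enc}. By \eqref{eq:up}, \eqref{eq:low}, and \eqref{eq:sand},
\[
\bD(\omega\Vert\tau)+\eps\geq E(\rho)\geq\frac1n\bR(\rho^{\otimes n})\geq\frac1nD^M_\alpha(\omega^{\otimes n}\Vert\tau^{\otimes n})-\eps.
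\]
Let $n\to\infty$, using \eqref{eq:reg}, and then $\eps\to0$. We obtain $\bD\geq\widetilde D_\alpha$, and so $E\geq\widetilde R_\alpha$. The last assertion follows from Corollary~\ref{cor:renyi} and the closure of $\PPT$ under tensor products.
\end{proof}

The two minima differ. For noncommuting positive definite states one has $D^M_1<D$ \cite{BFT}, so Corollary~\ref{cor:comp} shows that $R^M_1<R$ on some states.

\section{Probabilistic approximate distillation}

Finally, we apply the results to the probabilistic approximate distillable entanglement (PADE) of ref.~\cite{EW}.

\subsection{Non-asymptotic case}

We allow the size and quality of the distilled state to depend on the outcome.

\begin{corollary}[Moment bound]\label{cor:pade}
Suppose that a selective PPT operation turns $\rho$, with probability $p_x$, into a state $\rho_x$ with $\Tr[\rho_x\Phi_{d_x}]=F_x$. Then, for $1<\alpha<\infty$,
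\[
\sum_xp_xF_xd_x^{\,\theta}\leq2^{\theta\widetilde R_\alpha(\rho)}.
\]
\end{corollary}

\begin{proof}
By ref.~\cite[Lemma~13]{EW}, $F_xd_x^{\,\theta}\leq2^{\theta\widetilde R_\alpha(\rho_x)}$. Average this and apply Corollary~\ref{cor:renyi}.
\end{proof}

If all $F_x\geq1-\eps$, Jensen's inequality gives $\sum_xp_x\log d_x\leq\widetilde R_\alpha(\rho)-\theta^{-1}\log(1-\eps)$. Counting failure as $d_x=1$ recovers ref.~\cite[Theorem~9]{EW}.

\subsection{Asymptotic case}

Let $E_D$ be the LOCC distillable entanglement. Let $\widetilde E_d$ be the strong converse PADE of ref.~\cite{EW}, the largest asymptotic expected number of heralded approximate e-bits per copy at any fixed error below one. The hashing inequality \cite{DW} and ref.~\cite[Theorem~10]{EW} give
\begin{equation}\label{eq:chain}
I(B\rangle A)_\rho\leq E_D(\rho)\leq\widetilde E_d(\rho)\leq R(\rho).
\end{equation}

\begin{theorem}[Optimality of the Rains bound]\label{thm:dist}
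For a PPT distance measure $E$ with divergence $\bD$, the following inequalities, each required for all arguments, are equivalent:
\[
\text{(i) }E\geq E_D,\qquad\text{(ii) }E\geq\widetilde E_d,\qquad\text{(iii) }E\geq R,\qquad\text{(iv) }\bD\geq D.
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:set} shows that (iv) implies (iii), and \eqref{eq:chain} gives (iii)$\Rightarrow$(ii)$\Rightarrow$(i). Assume (i), and let $\rho=\cE(\omega)$ be as in Lemma~\ref{lem:enc}. By \eqref{eq:up} and \eqref{eq:enc3},
\[
\bD(\omega\Vert\tau)+\eps\geq E(\rho)\geq I(B\rangle A)_\rho\geq D(\omega\Vert\tau)-\eps.
\]
Letting $\eps\to0$ gives (iv).
\end{proof}

\begin{remark}[Smaller bounds]
The regularized Rains relative entropy and the PPT distillable entanglement both dominate $E_D$, and both lie strictly below $R$ on some two-qubit states \cite{Rains,WDnon}. So neither is a PPT distance measure, for any choice of divergence and reference sets.
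\end{remark}

To summarize, we have determined which divergences in the sense of Definition~\ref{def:div} give selective monotones of each order, and we have identified the smallest monotones and the smallest distillation bound among the measures of Definition~\ref{def:dist}.

\appendices

\section{Proof of Lemma~\ref{lem:enc}}\label{app:enc}

It suffices to treat $\Tr\tau=1$. Otherwise, apply the result to $\tau\oplus(1-\Tr\tau)$, restrict $\cE$ to the first block, and compress the output of $\cF$ to that block. All three inequalities are preserved.

\emph{The bath.} Choose a rational $b>1$ with $b^2\leq2^\eps$. Write $\tau=\sum_i\tau_i|i\rangle\!\langle i|$ and $t=\min_i\tau_i$, and choose integers $n_i\geq0$ with $tb^{n_i}\leq\tau_i<tb^{n_i+1}$. Put
\[
Z=\sum_ib^{n_i},\qquad\hat\tau=Z^{-1}\sum_ib^{n_i}|i\rangle\!\langle i|.
\]
Since $tZ\leq1<btZ$, we have $\hat\tau\leq b\tau$ and $\tau\leq b\hat\tau$.

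Let $N=\max_in_i$, and choose an integer $L\geq1$ with $L+N\leq bL$. As $b$ is rational, there is an integer $m_0\geq1$ such that $m_j=m_0b^j$ is an integer for $0\leq j\leq L+2N$. The bath is $\bigoplus_j\mathcal K_j$, with $\dim\mathcal K_j=m_j$. Define the mutually orthogonal shells
\[
S_\ell=\bigoplus_i|i\rangle\otimes\mathcal K_{\ell+n_i}\quad(0\leq\ell<L+N),\qquad S=\bigoplus_\ell S_\ell.
\]
Let $P_\ell$ project onto $S_\ell$ and put $P=\sum_\ell P_\ell$. The shell $S_\ell$ has dimension $m_\ell Z$, and its maximally mixed state $u_\ell=P_\ell/(m_\ell Z)$ satisfies
\begin{equation}\label{eq:marg}
\Tr_{\rm bath}u_\ell=\hat\tau\qquad\text{for every }\ell.
\end{equation}

Take the bath state $\beta=L^{-1}\sum_{j=N}^{N+L-1}I_{\mathcal K_j}/m_j$. For each $j$ in this sum and each $i$, the index $\ell=j-n_i$ labels a shell. Thus $X\otimes\beta$ is supported on $S$ for every $X$. On $|i\rangle\otimes\mathcal K_j$, the operator $\hat\tau\otimes\beta$ has eigenvalue $b^{n_i}/(ZLm_j)=1/(ZLm_\ell)$. With the state $u=(L+N)^{-1}\sum_\ell u_\ell$, it follows that
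\begin{equation}\label{eq:bath}
\tau\otimes\beta\leq b\,\hat\tau\otimes\beta\leq\frac bL\sum_\ell u_\ell\leq b^2u.
\end{equation}

\emph{The key.} Let $U_1,\dots,U_K$ list the unitaries $\bigoplus_\ell(\pm W_\ell)$ on $S$, over all choices of a sign and a Heisenberg--Weyl operator $W_\ell$ on each shell. Averaging over the signs removes the off-diagonal blocks, and averaging over the $W_\ell$ depolarizes each shell. Hence
\begin{equation}\label{eq:twirl}
\mathcal T(X):=\frac1K\sum_gU_gXU_g^\dagger=\sum_\ell\Tr[P_\ell X]\,u_\ell.
\end{equation}
Give Alice the system $S$, and give each party a register of dimension $K$. Let $\Psi_g$ be the projectors onto the orthonormal vectors $|\Psi_g\rangle=K^{-1/2}\sum_{a=1}^Ke^{2\pi\mathrm iga/K}|aa\rangle$ of these two registers. Define
\[
\cE(X)=\frac1K\sum_g\Psi_g\otimes U_g(X\otimes\beta)U_g^\dagger,\qquad
\cF(\sigma)=\sum_g\Tr_{\rm bath}\big[U_g^\dagger\langle\Psi_g|\sigma|\Psi_g\rangle U_g\big].
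\]
Then $\cE$ is a channel, $\cF$ is completely positive and trace non-increasing, and $\cF\circ\cE=\operatorname{id}$. Every $U_g$ commutes with $u$. So \eqref{eq:bath} gives \eqref{eq:enc1} with the separable state
\[
\sigma_\tau=\frac1K\sum_g\Psi_g\otimes u=\frac1K\sum_a|aa\rangle\!\langle aa|\otimes u.
\]

\emph{Proof of \eqref{eq:enc2}.} Let $Y\geq0$ act on $n$ copies of the input system, and let $g,a,a'$ now denote $n$-tuples. The adjoint of $\cF^{\otimes n}$ maps $Y$ to
\[
Q=\sum_g\Psi_g\otimes Y_g,\qquad Y_g=U_gP^{\otimes n}(Y\otimes I)P^{\otimes n}U_g^\dagger\geq0.
\]
For one copy, \eqref{eq:marg} and \eqref{eq:twirl} give $\mathcal T(P(X\otimes I)P)=\Tr[X\hat\tau]P$ for all $X$. By linearity,
\begin{equation}\label{eq:avg}
K^{-n}\sum_gY_g=\Tr[Y\hat\tau^{\otimes n}]\,P^{\otimes n}.
\end{equation}
The partial transpose acts only on Bob's registers, so
\[
Q^\Gamma=\sum_{a,a'}|aa'\rangle\!\langle a'a|\otimes V_{aa'},\qquad V_{aa'}=K^{-n}\sum_ge^{2\pi\mathrm ig\cdot(a-a')/K}\,Y_g.
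\]
This is a block-diagonal operator times the swap, whence $\Vert Q^\Gamma\Vert_\infty=\max_{a,a'}\Vert V_{aa'}\Vert_\infty$. For unit vectors $v,v'$, the Cauchy--Schwarz inequality and \eqref{eq:avg} give
\[
|\langle v|V_{aa'}|v'\rangle|\leq K^{-n}\sum_g\Vert Y_g^{1/2}v\Vert\,\Vert Y_g^{1/2}v'\Vert\leq\Tr[Y\hat\tau^{\otimes n}].
\]
For $\sigma\in\PPT$, we conclude that
\[
\Tr[Y\cF^{\otimes n}(\sigma)]=\Tr[Q^\Gamma\sigma^\Gamma]\leq\Tr[Y\hat\tau^{\otimes n}].
\]
Since $Y\geq0$ is arbitrary, $\cF^{\otimes n}(\sigma)\leq\hat\tau^{\otimes n}\leq2^{n\eps}\tau^{\otimes n}$.

\emph{Proof of \eqref{eq:enc3}.} Put $\xi=\omega\otimes\beta$. The state $\cE(\omega)$ has entropy $\log K+H(\xi)$, and Alice's marginal is $(I/K)\otimes\mathcal T(\xi)$. Therefore
\[
I(B\rangle A)_{\cE(\omega)}=H(\mathcal T(\xi))-H(\xi)=D(\xi\Vert\mathcal T(\xi))\geq D(\omega\Vert\hat\tau)\geq D(\omega\Vert\tau)-\eps.
\]
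The second equality holds because $\mathcal T(\xi)$ is constant on each shell and gives it the same weight as $\xi$ does. The first inequality follows by discarding the bath and using \eqref{eq:marg}, and the second from $\hat\tau\leq b\tau$. \hfill$\square$

\section{Proof of Corollary~\ref{cor:flags}}\label{app:flags}

Suppose that \eqref{eq:ds} is an equality for $\alpha=1$. Evaluating \eqref{eq:rains} at $\sum_xp_x|x\rangle\!\langle x|\otimes\sigma_x$, with $\sigma_x\in\PPT$, gives one inequality in the flags property. Theorem~\ref{thm:main} gives the other.

Conversely, assume the flags property. Then \eqref{eq:ds} holds for $\alpha=1$ by Theorem~\ref{thm:main}. Construct $\rho$ as in \eqref{eq:flag} with $q=p$, and put $s=\sum_xp_x(z_x+\log p_x)$. By the flags property and \eqref{eq:up}, some $\sigma'\in\PPT$ satisfies $\bD(\rho\Vert\sigma')\leq s+2\eps$.

Let $\sigma'_x$ be the block $\langle x|\sigma'|x\rangle$, compressed locally to the output system of $\cE_x$. The numbers $w_x=\Vert(\sigma'_x)^\Gamma\Vert_1$ are positive and sum to at most one. Applying $\cF_x$ to each block and using \eqref{eq:enc2} gives
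\[
s+3\eps\geq\bD\Big(\kappa\,\Big\Vert\bigoplus_x\frac{w_x}{p_x}\lambda_x\Big)\geq s+D(p\Vert w),
\]
where the second inequality is \eqref{eq:ds}. By Pinsker's inequality, applied after adjoining an outcome of weight $1-\sum_xw_x$, we have $w\to p$ as $\eps\to0$. By \eqref{eq:dom}, the middle term is at least $\bD(\kappa\Vert\lambda)-\log\max_x(w_x/p_x)$. Hence $\bD(\kappa\Vert\lambda)\leq s$, as required. \hfill$\square$

\section{Proof of Lemma~\ref{lem:add}}\label{app:add}

By (D2) and (D3), we may suppose that all $p_x>0$ and $\Tr\lambda\leq1$. Choose $C\geq1$ with $\kappa_x\leq C\lambda_x$ for all $x$. Fix a distribution $r$, and put $m_x=\max\{0,\lfloor nr_x-n^{2/3}\rfloor\}$. Let $G$ be the set of words of length $n$ in which each letter $x$ occurs at least $m_x$ times, and let $\pi=p^{\otimes n}(G)$. The set $G$ is a nonempty union of type classes whose types converge uniformly to $r$. The standard type estimates give
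\begin{equation}\label{eq:types}
\log|G|\leq nH(r)+o(n),\qquad\log(1/\pi)\leq nD(r\Vert p)+o(n).
\end{equation}
If $r=p$, then $\pi\to1$ by Chebyshev's inequality.

Put $\kappa'=\bigotimes_x\kappa_x^{\otimes m_x}$ and $\lambda'=\bigotimes_x\lambda_x^{\otimes m_x}$. Consider the following channel on $n$ copies. It first reads the word of block labels. If the word is in $G$, it keeps $m_x$ systems with label $x$ for each $x$, in a fixed order, discards everything else, and sets a bit to $0$. Otherwise it discards everything, prepares $\kappa'$, and sets the bit to $1$.

This channel maps $\kappa^{\otimes n}$ to the product $\kappa'\otimes(\pi,1-\pi)$. Because $\Tr\lambda\leq1$ and $\kappa'\leq C^n\lambda'$, the image of $\lambda^{\otimes n}$ is at most
\[
(|G|\lambda')\oplus\kappa'\leq|G|\,\lambda'\otimes(1,C^n).
\]
Data processing, \eqref{eq:dom}, and additivity now give
\begin{equation}\label{eq:master}
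n\bD(\kappa\Vert\lambda)\geq\sum_xm_xz_x-\log|G|+\bD\big((\pi,1-\pi)\Vert(1,C^n)\big).
\end{equation}

For (a), take $r=p$. The hypothesis extends to unnormalized second arguments by scaling. So the last term of \eqref{eq:master} is at least $-1-(1-\pi)n\log C=-o(n)$. Divide by $n$ and use \eqref{eq:types}.

For (b), let $k=\lfloor\log(1/\pi)\rfloor+1$. Define a stochastic map from one bit to $k$ bits as follows. The input $0$ goes to the zero string with probability $2^{-k}/\pi$. In all other cases, the output is a uniformly random nonzero string. This map sends $(\pi,1-\pi)$ to $(\frac12,\frac12)^{\otimes k}$. The image of $(1,C^n)$ is at most $1$ on the zero string and at most $1+C^n$ elsewhere, so it is bounded by $(1,1+C^n)^{\otimes k}$. The last term of \eqref{eq:master} is therefore at least
\[
k\,\bD\big((\tfrac12,\tfrac12)\Vert(1,1+C^n)\big)\geq-k\gamma\geq-n\gamma D(r\Vert p)-o(n).
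\]
Dividing \eqref{eq:master} by $n$ proves (b). \hfill$\square$

\section{A converse from data processing alone}\label{app:weak}

Without (D3), one can still identify which measures of Rains form are covered by the direct-sum hypothesis.

\begin{proposition}[Replacement of the divergence]
Let $\bD$ be a real function on admissible pairs of states that obeys (D1). Extend it by scaling, and define $\bR$ by \eqref{eq:rains}. The following are equivalent.
\begin{itemize}
\item[(i)] $\bR$ is a selective PPT monotone, and $\bR(\rho\otimes\Phi_K)\geq\bR(\rho)+\log K$ for all $\rho$ and $K$.
\item[(ii)] The same function $\bR$ arises from some $\bD'$ that obeys data processing, scaling, and \eqref{eq:ds} for $\alpha=1$.
\end{itemize}
\end{proposition}

\begin{proof}
Assume (ii). Selective monotonicity follows from the first part of the proof of Theorem~\ref{thm:main}. For $\sigma\in\PPT$ on the enlarged system, let $\sigma_1=\langle\Phi_K|\sigma|\Phi_K\rangle$. Since $K\Phi_K^\Gamma$ is unitary, $K\sigma_1\in\PPT$. Measure $\{\Phi_K,I-\Phi_K\}$ on the added pair, discard that pair, and use \eqref{eq:ds} with $p=(1,0)$. This gives
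\[
\bD'(\rho\otimes\Phi_K\Vert\sigma)\geq\bD'(\rho\Vert\sigma_1)\geq\bR(\rho)+\log K.
\]

Assume (i), and define
\[
\bD'(\omega\Vert\tau)=\sup_{\{\mathcal M_x\}}\sum_{x:p_x>0}p_x\Big[\bR(\rho_x)+\log\frac{p_x}{w_x}\Big].
\]
The supremum is over all quantum instruments with bipartite outputs, where $\mathcal M_x(\omega)=p_x\rho_x$ and $w_x=\Vert\mathcal M_x(\tau)^\Gamma\Vert_1$. Scaling is immediate, and data processing follows by composing maps. Inequality \eqref{eq:ds} for $\alpha=1$ follows by reading the block label before applying an instrument. The identity instrument shows that $\bD'(\rho\Vert\sigma)\geq\bR(\rho)$ for $\sigma\in\PPT$.

It remains to prove $\bD'\leq\bD$, which also shows that $\bD'$ is finite. Given an instrument, let $K_x=\lceil Kp_x/w_x\rceil$ if $p_x>0$, and $K_x=1$ otherwise. Data processing under $X\mapsto\sum_x|x\rangle\!\langle x|\otimes\mathcal M_x(X)\otimes\Phi_{K_x}$, followed by (i), gives
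\[
\bD(\omega\Vert\tau)+\log\sum_xw_xK_x\geq\sum_{x:p_x>0}p_x\big[\bR(\rho_x)+\log K_x\big].
\]
Since $\sum_xw_xK_x=K+O(1)$, letting $K\to\infty$ completes the proof.
\end{proof}

\end{document}
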